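# The cost of improving the condition number of convex quadratic constraints by lifting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye's approximation bound for quadratic maximization over an intersection of ellipsoids deteriorates with a condition number of the constraints. We ask how many constraints it takes to improve this number by adding variables. For a $d$-dimensional polytope with a linear extended formulation of size $N$, we show that $O(N)^d$ constraints attain the best possible condition number. For large fixed $d$ and $N\to\infty$, as many as $N^{\Omega(\sqrt d)}$ can be necessary. For centrally symmetric polytopes and a target condition number $\kappa\le N$, the logarithm of the worst-case number of constraints is $\min\{d,N/\kappa\}$, up to an additive constant and factors polylogarithmic in $N$. We also determine the trade-off for the difference body of the assignment polytope.

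**Key words.** Quadratic programming, condition number, extended formulation, central symmetry

## 1 Introduction

Let a positive semidefinite quadratic form $q$ be maximized over an intersection of ellipsoids:

$$\text{(QP)}\qquad\begin{array}{ll}\text{Maximize}&q(x)\\ \text{Subject to}&x\in F:=\{x\in\Re^n:\ \|A_ix+b_i\|^2\le1,\ i=1,\dots,m\},\end{array}$$

where $A_i$ has $r_i$ rows and $\gamma:=\max_i\|b_i\|<1$. We call

$$\kappa:=\frac{1+\gamma}{1-\gamma}$$

the *condition number* of the constraints. A constraint with $r_i=1$ is a *slab*. In this notation, the approximation ratio that Ye [17] gives for the semidefinite relaxation is

$$\frac1{(1+\kappa)^2\ln(4mn\max_ir_i)}.\tag{1}$$

The loss is quadratic in $\kappa$ but only logarithmic in $m$ and $n$. This suggests spending variables and constraints to obtain a smaller $\kappa$.

We call $F$ a *lift* of a polytope $P$, of *size* $m$, if $\pi(F)=P$ for an affine map $\pi$. Neither $n$ nor the $r_i$ are restricted. If $P=-P$ and $P\subseteq\pi(F)\subseteq DP$, the lift is *$D$-approximate*. An *extended formulation of size $N$* expresses $P$ as an affine image of a polyhedron given by $N$ linear inequalities and any number of equations. Our question is how large a lift with a prescribed condition number has to be, given that $P$ has such a formulation.

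Centrally symmetric polytopes are the main case, because $q$ has the same maximum on $P$ as on $\mathrm{conv}(P\cup-P)$. Let $M(d,N,\kappa)$ be the least $m$ such that every centrally symmetric polytope of dimension at most $d$, with an extended formulation of size $N$, has a lift of size at most $m$ and condition number at most $\kappa$.

We know of no earlier study of this trade-off. The closest results are the following.

- Ye [17] uses the analytic center to turn $N$ linear inequalities into $N$ slabs with $\kappa\le N$. The later bounds of Tseng [14] and Xia et al. [15] keep the factor $(1-\gamma)^2$.

- Yannakakis [16] characterized extended formulations by nonnegative factorizations. Ben-Tal and Nemirovski [1] showed that even a polygon can have $2^{\Omega(N)}$ edges. Listing facets therefore gives only an exponential bound on $M(2,N,1)$.

- Faenza et al. [4] proved that formulations of the spanning tree and perfect matching polytopes are large if they come from communication protocols of small variance. Invariance under permutations can also force large size [7, 16]. That is a different requirement from $\kappa=1$, which makes the lifted set centrally symmetric.

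- For $\kappa=1$, the classical type 2 estimate for $\ell_\infty^m$ (see [11]) shows that a $D$-approximate lift of the cross-polytope needs $\exp(\Omega(d/D^2))$ slabs.

- Litvak et al. [9] constructed convex bodies with no small approximate extended formulation. Our examples all have small exact ones.

We prove that $(410N)^d$ slabs always attain the best possible condition number (Theorem 1), and that the exponent must grow with $d$ (Theorem 5). For $1\le\kappa\le N$ and $N\ge2$ we obtain (Corollary 2)

$$\frac{c\,\min\{d,\ N/\kappa\}}{\ln^2(8\kappa)}\ \le\ \ln\big(12M(d,N,\kappa)\big)\ \le\ C\min\Big\{d\ln N,\ \frac N\kappa+\ln N\Big\}.\tag{2}$$

Here $c$ and $C$ denote positive absolute constants. The upper bounds use only slabs, while the lower bounds allow ellipsoids of any rank. All results concern the size of lifts, not the time needed to construct them.

## 2 Bounded Factorization

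Let $P\subset\Re^d$, $d\ge1$, be a full-dimensional polytope with vertex set $V$. Its Minkowski asymmetry $\sigma=\sigma(P)$ is the least number such that $o-P\subseteq\sigma(P-o)$ for some $o\in P$. It lies in $[1,d]$, and it equals $1$ for a centrally symmetric polytope and $d$ for a simplex.

**Proposition 1** *Every lift of $P$ has $\kappa\ge\sigma(P)$.*

**Proof.** If $x\in F$, then $\|A_ix\|\le1+\gamma$, so $\|-A_ix/\kappa+b_i\|\le1$. Thus $-F\subseteq\kappa F$. Apply $\pi$ and take $o=\pi(0)$. ■

We use the theorem of Yannakakis [16] in the following form.

**Proposition 2** *If $P$ has an extended formulation of size $N$, there are functions $s_1,\dots,s_N:V\to[0,\infty)$ such that every affine function that is nonnegative on $P$ agrees on $V$ with a nonnegative combination of them.* ■

To control the condition number, we need both the functions and the coefficients to be bounded. Let $\mathcal G$ be the set of affine functions $g$ with $0\le g\le1$ on $P$.

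**Lemma 1** *Let $h\ge1$ and $t_1,\dots,t_m:V\to[0,h]$. Suppose that every $g\in\mathcal G$ agrees on $V$ with a convex combination of the $t_j$. Then $P$ has a lift by $m$ slabs with condition number $h(1+\sigma)-1$.*

**Proof.** Translate so that $-P\subseteq\sigma P$. The origin is then interior, and we can write $P=\{v:f_l^Tv\le1\text{ for all }l\}$. Put $\tau=1/(1+\sigma)$. Each $g_l(v)=\tau(1-f_l^Tv)$ belongs to $\mathcal G$, so $g_l=\sum_j\lambda_{lj}t_j$ on $V$ with convex coefficients. Consider the system

$$-\tau f_l^Tv=\sum_j\lambda_{lj}z_j\ \text{ for all }l,\qquad-\tau\le z_j\le h-\tau,\ \ j=1,\dots,m.$$

A vertex $v$ satisfies it with $z_j=t_j(v)-\tau$. Conversely, every solution has $g_l(v)=\sum_j\lambda_{lj}(z_j+\tau)\ge0$. So the solution set projects onto $P$.

The equations define a linear subspace, in which we choose coordinates $x$. The remaining constraints read $|2z_j/h-(1-2\tau/h)|\le1$. Hence $\gamma=1-2\tau/h$ and $\kappa=h/\tau-1$. ■

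## 3 Condition Number Reduction

Both constructions use a standard fact. The unit ball $B$ of an $r$-dimensional normed space contains a set $E$ with

$$|E|\le5^r,\qquad B\subseteq2\,\mathrm{conv}E.\tag{3}$$

Indeed, a maximal $1/2$-separated set has at most $5^r$ points by comparison of volumes, and it satisfies $B\subseteq E+B/2$. Comparing support functions gives (3).

The first construction uses the given formulation only where $g$ is close to $0$ or $1$. There its coefficients are small. Elsewhere there is room to correct an approximation of $g$ without leaving $[0,1]$.

**Theorem 1** *A $d$-dimensional polytope $P$ with an extended formulation of size $N$ has a lift by at most $(410N)^d$ slabs with condition number exactly $\sigma(P)$. In particular, if $P=-P$, then $P$ is a linear image of a central section of a cube of dimension at most $(410N)^d$.*

**Proof.** We verify the hypothesis of Lemma 1 with $h=1$. The width $w(u)=\max_Pu^Tv-\min_Pu^Tv$ is a norm on $\Re^d$. For $w(u)=1$, let $g_u(v)=u^Tv-\min_{v'\in P}u^Tv'$. Every member of $\mathcal G$ is a convex combination of $0$, $1$ and some $g_u$. We include the constants $0$ and $1$ in our list, and it remains to represent the $g_u$.

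Both $(u-u')^Tv$ and $\min_Pu^Tv'-\min_Pu'^Tv'$ lie in the range of $u-u'$ on $P$. Therefore

$$\max_P|g_u-g_{u'}|\le w(u-u').$$

Put $\theta=1/(20N)$, and let $U$ be a maximal $\theta$-separated subset of the unit sphere of $w$. Comparing volumes in the shell between the radii $1\pm\theta/2$ gives

$$|U|\le(2/\theta+1)^d-(2/\theta-1)^d\le2d(41N)^{d-1}.$$

Let $E$ satisfy (3) for the $(d+1)$-dimensional space of affine functions with the norm $\max_P|g|$.

Fix $u_0\in U$ and write $g_0=g_{u_0}$. Split $V$ into

$$V_0=\{g_0\le4\theta\},\qquad V_1=\{g_0\ge1-4\theta\},\qquad V_*=V\setminus(V_0\cup V_1).$$

Let $t$ equal $0$ on $V_0$, $1$ on $V_1$, and $g_0$ on $V_*$. Define three kinds of perturbation, each zero outside the indicated set:

$$p_j=\frac{s_j}{\max_{V_0}s_j}\ \text{ on }V_0,\qquad p_j'=-\frac{s_j}{\max_{V_1}s_j}\ \text{ on }V_1,\qquad p_e=4\theta e\ \text{ on }V_*,$$

where $j\le N$, $e\in E$, and $0/0$ is read as $0$. Add $t$ and all the functions $t+p_j$, $t+p'_j$, $t+p_e$ to the list. Their values lie in $[0,1]$.

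Now let $g=g_u$ with $w(u-u_0)\le\theta$. We represent $g-t$ on each part of $V$.

- By Proposition 2, $g=\sum_j\lambda_js_j$ with $\lambda\ge0$. On $V_0$ this gives $g-t=\sum_j\alpha_jp_j$, where $0\le\alpha_j=\lambda_j\max_{V_0}s_j\le\max_{V_0}g\le5\theta$.
- The same argument applied to $1-g$ gives $g-t=\sum_j\alpha_j'p_j'$ on $V_1$, with $0\le\alpha_j'\le5\theta$.
- On $V_*$ we have $g-t=g-g_0$, and $g-g_0\in2\theta\,\mathrm{conv}E$. So there $g-t$ is a nonnegative combination of the $p_e$ with total weight $1/2$.

The weights sum to at most $10N\theta+1/2=1$. Placing the remaining weight on $t$ expresses $g$ as a convex combination of listed functions. Since $N\ge2$, the length of the list is at most

$$2+2d(41N)^{d-1}(2N+5^{d+1}+1)\le(410N)^d.\qquad■$$

By [1], the Euclidean ball is approximated within $1+\epsilon$ by a polytope with an extended formulation of size $O(d\ln(2/\epsilon))$. Intersecting that polytope with its negative at most doubles the size. This yields a centrally symmetric version of their result.

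**Corollary 1** *For $0<\epsilon\le1$, the Euclidean ball in $\Re^d$ is within a factor $1+\epsilon$ of a linear image of a central section of a cube of dimension at most $(Cd\ln(2/\epsilon))^d$.* ■

With sections alone, or linear images alone, a power of $1/\epsilon$ is needed already for the disc.

The second construction does not depend on the dimension.

**Theorem 2** *Let $P$ have an extended formulation of size $N$. For every integer $k\ge1$, it has a lift by at most $k\,10^{\lceil N/k\rceil}$ slabs with condition number $2k(1+\sigma(P))-1$.*

**Proof.** Discard the $s_j$ that vanish identically, and divide the other indices into $k$ groups of size at most $\lceil N/k\rceil$. For a group $J$, let $E_J$ satisfy (3) for the norm

$$\|\lambda\|_J=\max_{v\in V}\sum_{j\in J}|\lambda_j|s_j(v).$$

List the functions $2k\sum_{j\in I}|e_j|s_j$ for all $J$, $e\in E_J$ and $I\subseteq J$. There are at most $k\,10^{\lceil N/k\rceil}$ of them, with values in $[0,2k]$.

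Let $g=\sum_j\lambda_js_j\in\mathcal G$ with $\lambda\ge0$. The restriction $\lambda_J$ has norm at most $1$, so $\lambda_J=2\sum_e\mu_ee$ with convex coefficients $\mu_e$. Hence $\lambda_j=2\rho_j\sum_e\mu_e|e_j|$ for some $\rho\in[0,1]^J$. The vector $\rho$ is a convex combination of indicator vectors of subsets of $J$. Thus $k\sum_{j\in J}\lambda_js_j$ is a convex combination of listed functions. Average over the $k$ groups and apply Lemma 1 with $h=2k$. ■

## 4 Lower Bound Analysis

Randomized rounding, as in Nemirovski et al. [12] and Ye [17], produces feasible points of a small, well-conditioned system. We use it to show that the image of such a system cannot stay inside $P$. Write $\|\cdot\|_P$ for the norm with unit ball $P=-P$.

**Lemma 2** *Let $P=-P$ have a $D$-approximate lift of size $m$ and condition number at most $\kappa$. Let $W$ be a matrix whose $L$ columns lie in $P$, and let $\Pi$ be the orthogonal projector onto its row space. Suppose that $R\ge1$ satisfies*

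$$\|\Pi y\|\le R\sqrt L\quad\text{whenever}\quad\|y\|_\infty\le\kappa,\ \ \|y\|_1\le L.\tag{4}$$

*Then a standard Gaussian vector $\xi\in\Re^L$ satisfies, with probability at least $3/4$,*

$$\|W\xi\|_P\le24DR\sqrt{L\ln(12m)}.$$

**Proof.** For each column $v_l$, choose $x_l^\pm\in F$ with $\pi(x_l^\pm)=\pm v_l$. Let $\bar x$ be the average of these $2L$ points, and let $U$ have the columns $u_l=(x_l^+-x_l^-)/2$. Put

$$\mu=\bar x/2,\qquad\beta=2\sqrt{\ln(12m)},\qquad\alpha=\frac1{12\beta R\sqrt L},\qquad z=\alpha U\Pi\xi.$$

We show that $\mu\pm z\in F$ with probability at least $3/4$.

Fix $i$. After division by $1-\|b_i\|^2$, the $i$th constraint becomes

$$\|Bx\|^2\le s(x):=1-a^Tx,\qquad B=\frac{A_i}{\sqrt{1-\|b_i\|^2}},\quad a=\frac{2A_i^Tb_i}{1-\|b_i\|^2}.$$

On $F$ we have $\|A_ix\|\le1+\|b_i\|$, which gives $0\le s\le\kappa$. Let $\rho=s(\mu)=(1+s(\bar x))/2$. Then $\rho\ge1/2$, $s(\bar x)\le2\rho$, and $\|B\mu\|^2\le s(\bar x)/4\le\rho/2$. Moreover,

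$$\mathrm E\|Bz\|^2\le\alpha^2\sum_l\|Bu_l\|^2\le\alpha^2\sum_l\frac{s(x_l^+)+s(x_l^-)}2\le2\alpha^2\rho L.$$

The vector $y=U^Ta$ has entries $(s(x_l^-)-s(x_l^+))/2$. So $\|y\|_\infty\le2\rho\kappa$ and $\|y\|_1\le2\rho L$, and (4) gives

$$\mathrm E(a^Tz)^2=\alpha^2\|\Pi y\|^2\le4\alpha^2\rho^2R^2L.$$

A centered Gaussian vector $Y$ with $\mathrm E\|Y\|^2\le1$ satisfies $\mathrm E\exp(\|Y\|^2/4)\le\sqrt2$, by diagonalization and Jensen's inequality. Hence $\Pr(\|Y\|>\beta)\le\sqrt2/(12m)$. Apply this twice for each constraint. With probability at least $3/4$, every constraint has

$$\|Bz\|\le\tfrac16\sqrt{\rho/2},\qquad|a^Tz|\le\rho/6,$$

and then $\|B(\mu\pm z)\|^2\le49\rho/72\le5\rho/6\le s(\mu\pm z)$.

On this event, $\alpha W\xi=(\pi(\mu+z)-\pi(\mu-z))/2\in DP$. ■

Since $\|y\|^2\le\|y\|_\infty\|y\|_1$, the choice $R=\sqrt\kappa$ is always allowed. It extends the type 2 bound to all $\kappa$.

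**Proposition 3** *Every $D$-approximate lift of the $d$-dimensional cross-polytope satisfies $\ln(12m)\ge cd/(D^2\kappa)$.*

**Proof.** Take $W=I$ and $R=\sqrt\kappa$. We have $\Pr(\|\xi\|_1\le t)\le(2\pi)^{-d/2}(2t)^d/d!$, which is less than $3/4$ for $t\le d/3$. Thus $24D\sqrt{\kappa d\ln(12m)}\ge d/3$. ■

This bound is empty once $\kappa\ge d$. Since every polytope has $\sigma\le d$, one might expect a condition number of order $d$ to be cheap. The next theorem shows that it is not, by making $R$ only logarithmic in $\kappa$. Fawzi [5] makes a related use of the small low-degree part of a bounded function, for the positive semidefinite cone.

We need the following estimate of Carl and Pajor [2] and Gluskin [6]. For $L\ge d$ unit vectors $v_l\in\Re^d$,

$$\mathrm{vol}(\mathrm{conv}\{\pm v_l\})^{1/d}\le C\sqrt{\ln(1+L/d)}\,/\,d.\tag{5}$$

**Theorem 3** *For all integers $d,k\ge1$, there is a polytope $P=-P$ in $\Re^d$ with at most $2kd$ vertices such that every $D$-approximate lift with condition number at most $k$ satisfies*

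$$\ln(12m)\ge\frac{cd}{D^2\ln^2(8k)}.$$

**Proof.** Let $W=(O_1,\dots,O_k)$ consist of independent, uniformly distributed orthogonal $d\times d$ matrices. Let $P$ be the convex hull of its $L=kd$ columns and their negatives.

Fix $\eta\in\{0,\pm1\}^L$ with exactly $d$ nonzero entries. A uniform unit vector $\omega\in\Re^d$ satisfies $\mathrm Ee^{u^T\omega}\le e^{\|u\|^2/(2d)}$. Multiplying over the $k$ blocks gives $\mathrm Ee^{u^TW\eta}\le e^{\|u\|^2/2}$. Averaging over a Gaussian $u$ with covariance $I/2$ then gives

$$\mathrm E\exp(\|W\eta\|^2/4)\le2^{d/2}.$$

There are at most $(2ek)^d$ such vectors $\eta$, and $2\sqrt2\,e<8$. By Markov's inequality and a union bound, we can fix $W$ so that $\|W\eta\|^2\le4d\ln(8k)$ for all of them.

The vectors $k\eta$ are the extreme points of $\{y:\|y\|_\infty\le k,\ \|y\|_1\le L\}$. Also $WW^T=kI$, so $\|\Pi y\|=\|Wy\|/\sqrt k$. Hence (4) holds with $\kappa=k$ and $R=2\sqrt{\ln(8k)}$.

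The vector $W\xi/\sqrt k$ is standard Gaussian in $\Re^d$. By Lemma 2, it lies in $tP$ with probability at least $3/4$, where

$$t=48D\sqrt{d\ln(8k)\ln(12m)}.$$

This probability is at most $(2\pi)^{-d/2}t^d\,\mathrm{vol}(P)$. So (5) gives $t\ge cd/\sqrt{\ln(1+k)}$, which proves the claim. ■

**Corollary 2** *The bounds (2) hold for $d\ge1$, $N\ge2$ and $1\le\kappa\le N$. If $d\ge N/2$, the factor $\ln^2(8\kappa)$ can be omitted.*

**Proof.** Theorem 1 gives the first upper bound. For $\kappa\ge3$, the second follows from Theorem 2 with $k=\lfloor(\kappa+1)/4\rfloor\ge\kappa/7$. For $\kappa<3$, use the facets of $P$, of which there are at most $2^N$.

A polytope with at most $N$ vertices has an extended formulation of size $N$. For the lower bound, apply Theorem 3 with $k=\lceil\kappa\rceil$ in dimension $\min\{d,\lfloor N/(2k)\rfloor\}$. If this dimension is zero, then $N/\kappa<4$ and the bound is trivial. The last statement follows from Proposition 3 in dimension $\lfloor N/2\rfloor$. ■

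Thus, for centrally symmetric polytopes, the value $\kappa\le N$ from the analytic center can always be lowered to $O(N/\ln N)$ at polynomial cost. Little more is possible, even in low dimension. For large $N$, Theorem 3 with $d=\lceil\ln^4N\rceil$ gives a symmetric polytope with at most $N$ vertices for which $\kappa\le N/(3\ln^4N)$ forces $m\ge N^{c\ln N}$.

## 5 The assignment polytope

Let $\mathcal B_n$, $n\ge2$, be the polytope of doubly stochastic $n\times n$ matrices. Its description in [17] has $\kappa=n-1$. No lift improves on this, by Proposition 1, because the first row ranges over a simplex of dimension $n-1$.

The difference body $\Delta_n=\mathcal B_n-\mathcal B_n$ is symmetric and serves the same purpose. Let $X_0$ be the center of $\mathcal B_n$. Then $\Delta_n$ contains $\mathcal B_n-X_0$, and

$$q(X-X')\le4\max\{q(X-X_0),\,q(X'-X_0)\}.$$

So the two maximization problems are equivalent up to a factor $4$.

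**Theorem 4** *For every integer $1\le k\le n$, the polytope $\Delta_n$ has a lift by at most $2nk\,2^{\lceil n/k\rceil}$ slabs with condition number $2k-1$. Conversely, every $D$-approximate lift of $\Delta_n$ satisfies $\ln(12m)\ge cn/(D^2\kappa)$.*

**Proof.** Call rows and columns *lines*. A matrix $Y$ belongs to $\Delta_n$ exactly when every line has sum $0$ and $\ell_1$-norm at most $2$. Necessity is clear. For sufficiency, the positive and negative parts of $Y$ have the same line sums, all at most $1$. The row deficits and the column deficits have the same total, so one nonnegative matrix completes both parts to doubly stochastic matrices.

Divide each line into $k$ blocks $J$ of at most $\lceil n/k\rceil$ entries. Introduce variables $z_J$ that sum to zero along each line, and require $Y$ to have zero line sums. For every block and every $\varepsilon\in\{\pm1\}^J$, impose

$$0\le\frac2k+z_J-\sum_{e\in J}\varepsilon_eY_e\le4.$$

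The left inequalities say that $\|Y_J\|_1\le2/k+z_J$. Suitable $z_J$ exist exactly when every line has norm at most $2$. They also imply $2/k+z_J\le2$, and hence the right inequalities. At the origin the middle expression equals $2/k$, so the condition number is $2k-1$.

For the converse, map $Y$ to the first $n-1$ entries of its first row. The image of $\Delta_n$ lies between the cross-polytope and twice the cross-polytope. Apply Proposition 3 with $2D$ in place of $D$. ■

So $\Delta_n$ has exact lifts of polynomial size if and only if $\kappa=\Omega(n/\ln n)$. A $D$-approximate lift loses a further factor $D^2$ in the objective, and $D^2\kappa^2\ln(12m)\ge cn\kappa$. Therefore the guarantee obtained from (1) is $O(1/n)$ for every exact or approximate lift of $\Delta_n$, whatever its size.

## 6 Lower bound in fixed dimension

For fixed $d$, the bounds (2) leave open whether $f(d)N^{C}$ constraints always suffice. We show that they do not.

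Fix $r\ge11$. In this section $c$ and $C$ may depend on $r$, and $\delta>0$ is sufficiently small in terms of $r$. Put $T=\delta^{-0.01}$. Let $\nu$ be the uniform distribution on the unit ball of $\Re^r$, and let $\Pr_p$ refer to a uniform unit vector $p\in\Re^r$.

Fix an even Lipschitz function $\psi$ on $\Re$, supported in $[-1,1]$, with

$$\int\psi(u)\,du=1,\qquad\int u^2\psi(u)\,du=-1.$$

Define

$$S_p(v)=(p^Tv)^2,\qquad\psi_p(v)=\delta^{-1}\psi(p^Tv/\delta).$$

Then $|\psi_p|\le C/\delta$. The density of $p^Tv$ is continuous and positive at $0$, so

$$\mathrm E_\nu(\psi_pS_p)\le-c\delta^2.\tag{6}$$

Signed densities that separate one nonnegative function from a given list are used in the same spirit by Chan et al. [3]. We first show that a single bounded function can behave as in (6) for very few $p$. The smoothness of random marginals used in the proof is classical; see [10].

**Lemma 3** *For every measurable $s$ with values in $[0,1]$,*

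$$\Pr_p\big(\mathrm E_\nu(\psi_ps)<-\delta^{2.1}\big)\le C\delta^{r/200}.$$

**Proof.** Call $p$ *bad* if the inequality holds, and let $\beta$ be the probability of this. Choose a spherical cap of angular radius $\delta^{0.75}$ with a uniform center, and draw $p_+,p_-$ independently and uniformly from it. By Cauchy–Schwarz, both are bad with probability at least $\beta^2$.

Let $2\theta$ be the angle between $p_+$ and $p_-$, and let $H$ be the plane they span. Then $\theta\le\delta^{0.75}$ and $\Pr(\theta<\delta^{0.8})\le C\delta^{(r-1)/20}$. By rotation invariance, $H$ is uniformly distributed.

Let $h$ be the density of the measure $s\,d\nu$. Its Fourier transform satisfies $|\hat h|\le1$. Put

$$I_H=\int_H\|\omega\|^{r-2}|\hat h(\omega)|^2\,d\omega.$$

Polar coordinates and Plancherel's theorem give $\mathrm EI_H\le C\|h\|_2^2\le C$. Thus $\Pr(I_H>T^r)\le C\delta^{r/100}$. It now suffices to show that $p_+$ and $p_-$ are not both bad when $\theta\ge\delta^{0.8}$ and $I_H\le T^r$, since this gives $\beta^2\le C\delta^{r/100}$.

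Let $\Phi\ge0$ be the marginal of $h$ on $H$. It is supported in the unit disc, and its Fourier transform is $\hat h|_H$. Splitting at $\|\omega\|=T$ and applying Cauchy–Schwarz to the outer part,

$$\int_H(1+\|\omega\|)^3|\hat h|\le CT^5+CI_H^{1/2}T^{5-r/2}\le CT^5.$$

So $\Phi$ has continuous derivatives up to order three, all bounded by $CT^5$.

Choose orthonormal coordinates $(x,y)$ in $H$ with $p_\pm=(\mp\sin\theta,\cos\theta)$. Put $\epsilon=\tan\theta$ and $\delta'=\delta/\cos\theta\le\epsilon$. A change of variables gives

$$\cos\theta\cdot\mathrm E_\nu\big((\psi_{p_+}+\psi_{p_-})s\big)=\int_{-1}^1G(x)\,dx,\qquad G(x)=\sum_\pm\int\psi(u)\,\Phi(x,\pm\epsilon x+\delta'u)\,du.$$

Taylor expansion at $y=0$ yields

$$G(x)=2\Phi(x,0)+(\epsilon^2x^2-\delta'^2)\,\partial_y^2\Phi(x,0)+O(T^5\epsilon^3).$$

If $\epsilon|x|\ge\delta'$, set $y=\sqrt{\epsilon^2x^2-\delta'^2}$. The nonnegative number $\Phi(x,y)+\Phi(x,-y)$ has the same expansion, so $G(x)\ge-CT^5\epsilon^3$. On the remaining interval, of length $2\delta'/\epsilon$, we have $G(x)\ge-CT^5(\epsilon^3+\delta^2)$. Therefore

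$$\mathrm E_\nu\big((\psi_{p_+}+\psi_{p_-})s\big)\ge-CT^5(\epsilon^3+\delta^3/\epsilon)\ge-C\delta^{2.15}>-2\delta^{2.1},$$

and the two vectors are not both bad. ■

Next we replace $\nu$ by a finite set whose size is a power of $1/\delta$ that does not depend on $r$. The argument follows the minimax proof of the dense model theorem [13]. Write $\mathrm E_\Omega$ for the average over a finite set $\Omega$.

**Lemma 4** *Let $L=\delta^{-7}$ be an integer. There is a set $\Omega$ of $L$ points in the unit ball such that $\mathrm E_\Omega(\psi_pS_p)\le-c\delta^2$ for every unit vector $p$, and such that every $t:\Omega\to[0,1]$ satisfies*

$$\Pr_p\big(\mathrm E_\Omega(\psi_pt)<-2\delta^{2.1}\big)\le C\delta^{r/200}.$$

**Proof.** Take a $\delta^5$-net $\mathcal P$ of the sphere with $\ln|\mathcal P|\le C\ln(1/\delta)$. Moving $p$ to the net changes $\psi_p$ and $\psi_pS_p$ by at most $C\delta^3$ on the ball. Let $\Psi=\mathrm{conv}\{\psi_p:p\in\mathcal P\}$, and write $\zeta^-=\max\{-\zeta,0\}$.

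Draw $\Omega=\{v_1,\dots,v_L\}$ independently from $\nu$, and let $\varepsilon_l$ be independent random signs. Symmetrization and the contraction principle [8, Lemma 6.3 and Theorem 4.12] give

$$\mathrm E\sup_{\zeta\in\Psi}|\mathrm E_\Omega\zeta^--\mathrm E_\nu\zeta^-|\le4\,\mathrm E\max_{p\in\mathcal P}\Big|\frac1L\sum_l\varepsilon_l\psi_p(v_l)\Big|\le\frac C\delta\sqrt{\frac{\ln(1/\delta)}L},$$

where the last step is Hoeffding's inequality. That inequality gives the same bound for $\mathrm E\max_{\mathcal P}|(\mathrm E_\Omega-\mathrm E_\nu)(\psi_pS_p)|$. Fix $\Omega$ for which both deviations are at most $\delta^{2.4}$. The first assertion then follows from (6).

Now fix $t$. For each $\zeta\in\Psi$, the indicator $s$ of $\{\zeta<0\}$ satisfies

$$\mathrm E_\nu(\zeta s)-\mathrm E_\Omega(\zeta t)\le-\mathrm E_\nu\zeta^-+\mathrm E_\Omega\zeta^-\le\delta^{2.4}.$$

The left side is affine in each of $\zeta$ and $s$, and the $[0,1]$-valued functions form a weakly compact convex subset of $L^2(\nu)$. By the minimax theorem, one such function $s$ makes the left side at most $\delta^{2.4}$ for all $\zeta\in\Psi$. Then

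$$\mathrm E_\nu(\psi_ps)\le\mathrm E_\Omega(\psi_pt)+\delta^{2.4}+C\delta^3$$

for every unit vector $p$, and Lemma 3 applies. ■

**Theorem 5** *For every sufficiently large $d$ there is an $N_0(d)$ such that*

$$M(d,N,N^{1/150})\ge N^{\sqrt d/3000}\qquad\text{for all }N\ge N_0(d).$$

**Proof.** Let $r=\lfloor\sqrt d\rfloor\ge3600$, $L=\lfloor N/2\rfloor$ and $\delta=L^{-1/7}$. With $\Omega$ from Lemma 4, put

$$P=\mathrm{conv}\{\pm(1,vv^T):v\in\Omega\}.$$

This polytope has at most $N$ vertices and dimension at most $1+r(r+1)/2\le d$. Consider a lift with $\kappa\le N^{1/150}\le\delta^{-0.05}$. For $v\in\Omega$, choose $x(v)\in F$ above $(1,vv^T)$, and let $y_i(v)=A_ix(v)+b_i$. These vectors lie in unit balls.

For a unit vector $p$, the affine function $g(\tau,X)=p^TXp+(1-\tau)/2$ takes values in $[0,1]$ on $P$, and $g(1,vv^T)=S_p(v)$. Since $x=0$ is strictly feasible, conic duality gives

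$$g(\pi(x))=\sum_i\lambda_i\big(1-u_i^T(A_ix+b_i)\big),\qquad\lambda_i\ge0,\ \ \|u_i\|\le1.$$

Setting $x=0$ shows that $\sum_i\lambda_i\le1/(1-\gamma)\le\kappa$. By Lemma 4, for every $p$ there are therefore an index $i$ and a vector $u$ with $\|u\|\le1$ such that

$$\mathrm E_\Omega\big(\psi_p(1-u^Ty_i)\big)\le-c\delta^{2.05}.\tag{7}$$

In this case we say that constraint $i$ *serves* $p$. We bound the measure of the vectors served by a fixed $i$.

Define the unit vectors

$$\hat u=\big(u,\sqrt{1-\|u\|^2},0\big),\qquad\hat y(v)=\big(y_i(v),0,\sqrt{1-\|y_i(v)\|^2}\big).$$

For a standard Gaussian vector $\xi$, we have $2(1-u^Ty_i(v))=\mathrm E_\xi(\xi^T\hat u-\xi^T\hat y(v))^2$. For $a$ in the grid $\Gamma=\delta^5\mathbb Z\cap[-T,T]$, put

$$t_{\xi,a}(v)=\min\big\{(a-\xi^T\hat y(v))^2/T^2,\ 1\big\}.$$

These functions depend on neither $p$ nor $u$. Let $a(\xi)$ be a grid point nearest to $\xi^T\hat u$. Both $\xi^T\hat u$ and $\xi^T\hat y(v)$ are standard normal, so the truncations contribute less than any power of $\delta$, and the rounding contributes at most $2T\delta^5$. Hence, uniformly in $v$,

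$$2(1-u^Ty_i(v))=T^2\,\mathrm E_\xi t_{\xi,a(\xi)}(v)+O(\delta^4).$$

If $i$ serves $p$, then (7) gives $\mathrm E_\xi\mathrm E_\Omega(\psi_pt_{\xi,a(\xi)})\le-c\delta^{2.07}$. The inner average is always at least $-C/\delta$. So it is below $-2\delta^{2.1}$ with probability at least $c\delta^{3.07}$ over $\xi$.

On the other hand, fix $\xi$. By Lemma 4, the vectors $p$ with $\mathrm E_\Omega(\psi_pt_{\xi,a})<-2\delta^{2.1}$ for some $a\in\Gamma$ have measure at most $C|\Gamma|\delta^{r/200}$. Since $|\Gamma|\le3\delta^{-5.01}$, Fubini's theorem gives

$$\Pr_p(i\text{ serves }p)\le C\delta^{r/200-8.08}\le\delta^{r/400}.$$

Every $p$ is served by some constraint. Hence $m\ge\delta^{-r/400}=L^{r/2800}$, which is at least $N^{\sqrt d/3000}$ for large $N$. ■

The constants have not been optimized. By Theorems 1 and 5, making an extended formulation centrally symmetric has polynomial cost in every fixed dimension, and the degree of the polynomial is of order at least $\sqrt d$ and at most $d$. We leave open its exact order, and whether the factor $\ln^2(8\kappa)$ in (2) can be removed.
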